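# Limits on the Control Cycle of Networked Robot Arms over Multiple Communication Links

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study how far the bound of Delavar, Tavassoli and Beheshti on the control cycle of a networked robot arm can be improved. The arm is under computed torque control with gains $\alpha^2\ge2\beta>0$, its joints are served asynchronously once per cycle, and stability is understood locally. At setpoints with zero gravity stiffness, the answer is governed by the largest block relative gain $\lambda$ of the inertia matrix. As $\lambda\to\infty$, uniformly in the number of joints, the largest safe cycle lies between $(1.94-o(1))/(\alpha\lambda)$ and $(2+o(1))/(\alpha\lambda)$ if the schedule may jitter. It equals $(2+o(1))/\sqrt{(\alpha^2+\beta)\lambda}$ if the schedule is fixed. No analysis that uses only the lumped delay bounds can exceed $(1+o(1))/(4\alpha\lambda)$. For the two-link arm with gravity, whose reported bound is 0.7915 ms, we prove that 16 ms is safe at every setpoint and that 30 ms is not.

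## I. INTRODUCTION

In a networked control system (NCS) for a robot arm, the joints share a communication medium and are served one after another. Three timing effects result:

- Delay between sensing and actuation.
- Skew, meaning that different joints are served at different instants.
- Jitter, meaning that these instants move from cycle to cycle.

The design question is how long the control cycle $T$ may be.

Tavassoli [2] lumped these effects into one delay, bounded by $2T$, for each sensor–actuator pair. For a two-link arm he obtained 0.15 ms, against 0.033 ms from the hybrid method of [3]. Delavar, Tavassoli and Beheshti [1] reached 0.7915 ms with a linear matrix inequality (LMI) based on element-wise absolute values. Further sufficient conditions are available for nonlinear delayed NCSs [4], for single loops with jitter [5, 6], and for linear systems with individually timed sensors and actuators [7]. These conditions do not locate the true limit for an arm. Inverse-based controllers are known to be sensitive to diagonal uncertainty when the plant has large relative gains [8], and the square root of the condition number appears in their robust performance analysis [9]. Those results concern norm-bounded uncertainty, which a communication schedule need not be able to produce.

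In this work, we bound the largest locally stabilizing cycle from both sides, for gains with $\alpha^2\ge2\beta>0$. Theorem 1 is an explicit stability condition valid at every setpoint. Theorems 2 to 4 treat setpoints with zero gravity stiffness, in terms of the block relative gain $\lambda$ of [10]. There, the largest cycle is:

- Of order $1/\lambda$ if sensing and actuation both jitter, with the asymptotic constant determined within about 3%.
- Of order $1/\sqrt\lambda$ if at least one of them does not jitter, with the exact asymptotic constant for fixed schedules.
- Bounded below independently of $\lambda$ if one of them has no skew.

Theorem 5 bounds what the LMI of [1], and the lumped delay model itself, can certify. To our knowledge, such two-sided bounds have not been obtained before. Section IV determines the best setpoint-independent bound for the arm of [1] within a factor of two.

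*Notation*: The $i$th element of a vector $x$ is $[x]_i$. For a matrix $X$, $|X|$ is its element-wise absolute value and $\rho(X)$ is its spectral radius. A *selector* is a diagonal matrix with entries in $\{0,1\}$. With $M$ the inertia matrix at the setpoint, we use $\langle x,y\rangle=x^HMy$, the associated vector and operator norms $\|\cdot\|$, and the adjoint $X^*=M^{-1}X^HM$. Constants in $O(\cdot)$ do not depend on the arm, its number of joints or the schedule. The symbol $o(1)$ refers to $\lambda\to\infty$ with fixed gains, with the same uniformity.

## II. NETWORK INDUCED SKEW AND JITTER

We use the arm and the controller of [1, Section IV], with $n$ joints:

$$M(q)\ddot q-N(q,\dot q)=\tau,\qquad \tau^c=-M(q)\,[\alpha\dot q+\beta(q-q_d)]-N(q,\dot q).\tag{1}$$

*Assumption 1:* The functions $M$ and $N$ are twice continuously differentiable, $M(q)$ is symmetric positive definite, $\partial N/\partial\dot q$ vanishes at $(q_d,0)$, and $\alpha^2\ge2\beta>0$.

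The $k$th cycle is $[t_k,t_{k+1}]$. The position and velocity of joint $j$ are sampled at $t^s_{k,j}$, and $\tau^c$ is evaluated at these samples. Actuator $i$ holds the resulting torque from $t^a_{k,i}$ until its next update.

*Assumption 2:* For all $i,j,k$ we have $t_k\le t^s_{k,j}\le t^a_{k,i}\le t_{k+1}$. The lengths $h_k=t_{k+1}-t_k$ satisfy $0<h_k\le T$, and $t_k\to\infty$.

Both assumptions hold throughout, except that Theorem 5 concerns the larger lumped delay model. A schedule is described by $h_k$ and

$$S_k=\mathrm{diag}(t^s_{k,j}-t_k),\qquad A_k=\mathrm{diag}(t_{k+1}-t^a_{k,i}).$$

The largest entries $s_k$ and $a_k$ of these matrices satisfy $s_k+a_k\le h_k$. A schedule is *fixed* if $h_k,S_k,A_k$ do not depend on $k$.

We call the NCS *stable* if its setpoint is locally exponentially stable. Let $T_{\rm jit}$ be the supremum of the values of $T$ for which it is stable under every schedule. Let $T_{\rm fix}$ be the same supremum for fixed schedules.

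Put $e=q-q_d$, $y=\alpha\dot e+\beta e$ and $M=M(q_d)$. We call $K=\partial N/\partial q\,(q_d,0)$ the *gravity stiffness*. Let $d_{ij}(t)\le2T$ be the age of the sample of joint $j$ on which actuator $i$ is acting. The linearized NCS is

$$[M(\ddot e+y)(t)]_i=\sum_j\int_{t-d_{ij}(t)}^t\big(M_{ij}[\dot y]_j+K_{ij}[\dot e]_j\big)\,d\sigma.\tag{2}$$

*Remark 1*: Uniform exponential stability of (2) implies stability of the NCS. Indeed, take a horizon over which (2) halves the supremum norm of the state history. By Gronwall's inequality, the nonlinear solution differs from the linear one on this horizon by a term quadratic in the initial data. Conversely, under a periodic schedule, a multiplier of (2) outside the unit circle makes the setpoint an unstable fixed point of the smooth period map. Multipliers are continuous in the event times, so the coinciding events in our examples can be separated.

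We have $K=0$ for weightless or statically balanced arms, for arms moving in a horizontal plane, and for the arm of [1] at $q_d=0$. In this case, let $e_k,v_k,y_k$ be the values of $e,\dot e,y$ at $t_k$. Define the commanded acceleration by $[u_k]_j=-[y(t^s_{k,j})]_j$, and put $\delta_k=u_k-u_{k-1}$.

During cycle $k$ we have $\ddot e=u_{k-1}+P(t)^*\delta_k$, where $P(t)$ selects the actuators already updated. All samples precede all updates, so integration gives

$$u_k=-y_k-S_k(\alpha u_{k-1}+\beta v_k)-\tfrac{\beta}{2}S_k^2u_{k-1},\tag{3a}$$

$$v_{k+1}=v_k+h_ku_{k-1}+A_k^*\delta_k,\tag{3b}$$

$$e_{k+1}=e_k+h_kv_k+\tfrac12h_k^2u_{k-1}+\tfrac12(A_k^*)^2\delta_k.\tag{3c}$$

## III. MAIN RESULTS

With $P$ and $Q$ ranging over selectors, define

$$\lambda=\max\|P\|^2,\qquad\mu_1=\max\|M^{-1}PKQ\|,\qquad\mu_2=\max\|M^{-1}(K-PKQ)\|.$$

Since $P^*P=M^{-1}PMP$, the number $\lambda\ge1$ is the largest eigenvalue among the block relative gains $M_{JJ}(M^{-1})_{JJ}$, $J\subseteq\{1,\dots,n\}$. For two joints, $\lambda=M_{11}M_{22}/\det M$. For a maximizing $P$ there is a real vector $\xi\ne0$ with

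$$P^*P\xi=\lambda\xi,\qquad P^*\xi=\xi.\tag{4}$$

The second equation holds because $\xi$ lies in the range of the projection $P^*$.

We also put $\hat\alpha=(\alpha^2+\beta^2/(4\alpha^2))^{1/2}$, so that $\alpha\le\hat\alpha\le\sqrt{17/16}\,\alpha$. Two lemmas will be needed.

*Lemma 1*: Let $D$ be diagonal with entries in $[0,d]$, and let $f:[0,d]\to\mathbb C$ be continuously differentiable. Then $f(D)-f(0)I$ and $f(D^*)-f(0)I$ have norm at most $\sqrt\lambda\,d\max|f'|$.

*Proof:* We have $f(D)-f(0)I=\int_0^df'(\sigma)P_\sigma\,d\sigma$, where $P_\sigma$ selects the entries exceeding $\sigma$. For $D^*$, replace $P_\sigma$ by $P_\sigma^*$. □

*Lemma 2*: Let $p(s)=s^2+\alpha s+\beta$. On the imaginary axis,

$$\Big|\frac sp\Big|\le\frac1\alpha,\qquad\Big|\frac{s(\alpha s+\beta)}p\Big|\le\hat\alpha,\qquad\Big|\frac{(\alpha^2-\beta)s+\alpha\beta}p\Big|\le\hat\alpha.$$

*Proof:* At frequency $\omega$ we have $|p|^2\ge\max(\alpha^2\omega^2,\ \omega^4+\beta^2)$, which gives the first bound. The square of the second quantity is at most $\alpha^2+\beta^2(\omega^2-\alpha^2)/(\omega^4+\beta^2)$, and $\omega^2-\alpha^2\le\omega^4/(4\alpha^2)$. The square of the third equals $\alpha^2+(\beta^2\omega^2-\alpha^2\omega^4)/|p|^2$, where the numerator is at most $\beta^4/(4\alpha^2)$. □

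Our first result uses a property of the cycle that is lost when the delays are lumped. At each instant, the active terms of (2) form a submatrix or the complement of one.

*Theorem 1*: The NCS is stable under every schedule if

$$T\Big[\hat\alpha\lambda+\frac{\mu_1}\alpha+\frac2\pi\Big(\hat\alpha(\lambda+1)+\frac{\mu_2}\alpha\Big)\Big]<1.\tag{5}$$

*Proof:* Let $w=\ddot e+y$ and $t\in[t_k,t_{k+1})$. For $\sigma\in(t_{k-1},t_k)$, the term $(i,j)$ is present in (2) exactly when $t<t^a_{k,i}$ and $\sigma>t^s_{k-1,j}$. For $\sigma\in(t_k,t)$, it is absent exactly when $t\ge t^a_{k,i}$ and $\sigma<t^s_{k,j}$.

Thus the integrand is $PMQ\dot y+PKQ\dot e$ on the first interval and $(M-PMQ)\dot y+(K-PKQ)\dot e$ on the second, with selectors depending on $t$ and $\sigma$. Since $\|M^{-1}PMQ\|=\|P^*Q\|\le\lambda$,

$$\|w(t)\|\le\int_{t_{k-1}}^{t_k}f_1\,d\sigma+\int_{t_k}^tf_2\,d\sigma,$$

where $f_1=\lambda\|\dot y\|+\mu_1\|\dot e\|$ and $f_2=(\lambda+1)\|\dot y\|+\mu_2\|\dot e\|$.

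The first integral operator has $L_2$ gain at most $T$, by the Cauchy–Schwarz inequality. The second has gain at most $2T/\pi$, by Wirtinger's inequality on each cycle (this is the sample-and-hold bound of [11]). By Lemma 2, the gains from $w$ to $\dot e$ and to $\dot y$ are at most $1/\alpha$ and $\hat\alpha$. The loop gain is therefore at most the left side of (5).

The integral operators have memory at most $2T$, and $p$ is Hurwitz. Hence the loop gain stays below one when all signals are weighted by $\exp(ct)$, for a small $c>0$. Start the estimate at a cycle boundary between $T$ and $2T$ after the initial time, up to which Gronwall's inequality bounds the solution. The weighted $L_2$ norm of $w$ on every finite horizon is then bounded by a constant times the initial data. As $\ddot e+\alpha\dot e+\beta e=w$, uniform exponential stability of (2) follows. □

For $K=0$, condition (5) allows a cycle of order $1/\lambda$. The next theorem shows that this order is optimal and nearly determines the constant, since $2\alpha/\hat\alpha>1.94$.

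*Theorem 2*: If $K=0$ and $\lambda>1$, then

$$\frac{2-o(1)}{\hat\alpha\lambda}\le T_{\rm jit}\le\frac2{\alpha(\lambda-1)}.\tag{6}$$

*Proof: Upper bound.* Take $P$ and $\xi$ from (4). Let $h_k=T$, and let $(S_k,A_k)$ alternate between $(TP,0)$ and $(0,T(I-P))$.

Let $[-T,0]$ be a cycle of the first kind, and put $\Delta=y(0)-y(-T)$. Its command is $-y(0)+(I-P)\Delta$, and the next command is $-y(0)$. Therefore

$$\ddot e=-y(0)+P^*(I-P)\Delta\ \text{ on }(0,T),\qquad\ddot e=-y(0)\ \text{ on }(T,2T).$$

By (4), $P^*(I-P)\xi=\theta\xi$ with $\theta=1-\lambda$. Hence there are motions along $\xi$. Describe them by the scalars $e,v$ at time $0$ and the constant acceleration $u$ on $(-T,0)$. Then $\Delta=\alpha Tu+\frac12\beta T(2v-Tu)$, and the period map $\Phi$ is

$$\begin{aligned}e^+&=e+2Tv+2T^2u^++\tfrac32\theta T^2\Delta,\\ v^+&=v+2Tu^++\theta T\Delta,\\ u^+&=-\alpha v-\beta e.\end{aligned}$$

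Regard the rows of $I-\Phi$ as linear forms. The third is $\beta e+\alpha v+u$, and adding multiples of it replaces $u^+$ by $u$ in the other two. Subtracting $\frac32T$ times the second row from the first leaves $-T(2v-Tu)$. With this row, the second reduces to $-T(2+\theta\alpha T)u$. Thus

$$\det(I-\Phi)=2\beta T^2\,[2-\alpha T(\lambda-1)].$$

If $\alpha T(\lambda-1)>2$, the determinant is negative, so $\Phi$ has a real eigenvalue greater than one.

*Lower bound.* Fix $0<\gamma<1/\hat\alpha$, on which the constants may depend. Put $T=2\gamma/\lambda$ and $\varepsilon=\lambda^{-1/2}$. Let $x_k=(e_k,v_k)$, and let the matrices

$$\mathcal A=\begin{bmatrix}0&1\\-\beta&-\alpha\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-\alpha\beta&\beta-\alpha^2\end{bmatrix}$$

act on $x_k$ block-wise. Note that $Cx_k=\beta v_k-\alpha y_k$. By Lemma 2, the $H_\infty$ norm of $C(sI-\mathcal A)^{-1}B$ is less than $1/\gamma$. The bounded real lemma [12] then gives a $2\times2$ matrix $X>0$ with

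$$\mathcal A^TX+X\mathcal A+\gamma Y<0,\qquad Y=XBB^TX+C^TC.\tag{7}$$

Define $\eta_k$ and $\ell_k$ by

$$u_{k-1}=-y_k-S_{k-1}Cx_k+\varepsilon^{3/2}\eta_k,\qquad\ell_k=\|x_k\|+\|\eta_k\|.$$

We have $h_k=O(\varepsilon^2)$, and Lemma 1 gives $\|S_k\|\le s_k/\varepsilon$ and $\|A_k^*\|\le a_k/\varepsilon$. Hence $\alpha u_{k-1}+\beta v_k=Cx_k+O(\varepsilon\ell_k)$, and (3a) yields

$$u_k=-y_k-S_kCx_k+O(\varepsilon^2\ell_k),\qquad\delta_k=(S_{k-1}-S_k)Cx_k+O(\varepsilon^{3/2}\ell_k).\tag{8}$$

Substituting in (3b) and (3c), we get

$$x_{k+1}=x_k+h_k\mathcal Ax_k+Bw_k+O(\sqrt\varepsilon\,h_k\ell_k),$$

$$w_k=A_k^*(S_{k-1}-S_k)Cx_k,\qquad\|w_k\|\le\lambda a_k(s_k+s_{k-1})\|Cx_k\|.$$

In particular, $x_{k+1}-x_k=O(h_k\ell_k)$. Together with (8), this gives $\eta_{k+1}=O(\sqrt\varepsilon\,\ell_k)$.

We use a Lyapunov function that remembers the previous sensor skew:

$$V_k=\big\langle x_k,\ (X+\tfrac12\lambda s_{k-1}^2Y)\,x_k\big\rangle.$$

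Since $2\|B^TXx\|\|Cx\|\le\langle x,Yx\rangle$ and $\lambda s_k^2=O(\varepsilon^2)$,

$$V_{k+1}-V_k\le h_k\langle x_k,(\mathcal A^TX+X\mathcal A)x_k\rangle+\lambda J_k\langle x_k,Yx_k\rangle+O(\sqrt\varepsilon\,h_k\ell_k^2),$$

where

$$\begin{aligned}J_k&=a_k(s_k+s_{k-1})+\tfrac12s_k^2-\tfrac12s_{k-1}^2\\&=\tfrac12(a_k+s_k)^2-\tfrac12(a_k-s_{k-1})^2\le\tfrac12Th_k.\end{aligned}$$

Thus $\lambda J_k\le\gamma h_k$. By (7), $V_{k+1}\le(1-2ch_k)V_k+O(\sqrt\varepsilon\,h_k\ell_k^2)$ for some $c>0$.

The quantity $U_k=\max(V_k,\|\eta_k\|^2)$ is comparable to $\ell_k^2$. For small $\varepsilon$, the estimates for $V_{k+1}$ and $\eta_{k+1}$ give $U_{k+1}\le(1-ch_k)U_k$. This is uniform exponential stability, and $\gamma$ may be arbitrarily close to $1/\hat\alpha$. □

The destabilizing schedule above has a constant cycle length and a constant order of service. Only the spacing of the events varies. When the spacing is also constant, the order of the bound changes.

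*Theorem 3*: If $K=0$ and $\lambda>1$, then

$$\frac{2-o(1)}{\sqrt{(\alpha^2+\beta)\lambda}}\le T_{\rm fix}\le\frac2{\sqrt{(\alpha^2+\beta)\lambda-\beta}}.\tag{9}$$

*Proof:* Drop the index $k$ from the schedule. A constant solution of (3) has $\delta=0$, and then $u=v=e=0$. So $1$ is not a multiplier.

For $z\ne1$, put $\nu=h/(z-1)$ and seek a solution $(e_k,v_k,u_{k-1})=z^k(e,v,u)$. Equations (3b) and (3c) give $v=(\nu I+A^*)u$ and $e=\nu v+\frac12(h\nu I+(A^*)^2)u$. By (3a), $z$ is a multiplier exactly when

$$F(z)=\phi I+b(S+A^*)+\beta SA^*+\tfrac\beta2\big(S^2+(A^*)^2\big)\tag{10}$$

is singular, where $b=\alpha+\beta\nu$ and $\phi=z+\alpha\nu+\beta\nu(\nu+h/2)$.

*Upper bound.* Take $S=A=sP$ with $s=h/2$ and $P$ from (4). Since $\lambda>1$, the vectors $\xi$ and $P\xi$ are independent. Their span is invariant under $P$ and $P^*$. We have $F(-1)=c_0I+c_1(P+P^*)+c_2PP^*$, with

$$c_0=-1-\alpha s,\qquad c_1=\alpha s-\tfrac12\beta s^2,\qquad c_2=\beta s^2.$$

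In the basis $(\xi,P\xi)$, the determinant of $F(-1)$ is

$$\det\begin{bmatrix}c_0+c_1&\lambda c_1\\c_1+c_2&c_0+c_1+\lambda c_2\end{bmatrix}=1-\lambda\alpha^2s^2-(\lambda-1)\big(\beta s^2+\tfrac14\beta^2s^4\big).$$

This is negative when $h$ exceeds the right side of (9). The determinant of $F(z)$ on the same plane tends to $+\infty$ as $z\to-\infty$. Hence there is a multiplier below $-1$.

*Lower bound.* Put $\theta=b/\phi$ and $\psi=\theta^2-\beta/\phi$. We claim that for small $h$, uniformly in $|z|\ge1$, $z\ne1$,

$$1/\phi=O(1),\qquad\theta=O(1),\qquad|\psi|\le\alpha^2+\beta+O(\sqrt h).\tag{11}$$

If $|\nu|\le\sqrt h$, then $\phi=z+O(\sqrt h)$ and $b=\alpha+O(\sqrt h)$, which proves (11).

Otherwise $z=1+O(\sqrt h)$. The condition $|z|\ge1$ means that $\zeta=\nu+h/2$ has nonnegative real part. In that half-plane, the Hurwitz polynomial $\tilde p(\zeta)=1+\alpha\zeta+\beta\zeta^2$ has modulus at least a positive constant times $1+|\zeta|^2$. Thus $\phi=\tilde p(\zeta)(1+O(\sqrt h))$. This gives the first two bounds in (11), and also

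$$\psi=\frac{\alpha^2-\beta+\alpha\beta\zeta}{\tilde p(\zeta)^2}+O(\sqrt h).$$

On the imaginary axis, at frequency $\omega$, we have $|\tilde p|^2\ge1+\beta^2\omega^4\ge\max(1,2\beta\omega^2)$. The squared modulus of the fraction is therefore at most $(\alpha^2-\beta)^2+\alpha^2\beta/2\le(\alpha^2+\beta)^2$. The maximum principle extends this bound to the half-plane, proving (11).

Now fix $0<\gamma<1/(\alpha^2+\beta)$ and let $h\le2\sqrt{\gamma/\lambda}$. Then $\lambda sa\le\lambda h^2/4\le\gamma$. By Lemma 1, $S^2$ and $(A^*)^2$ have norm $O(\sqrt\lambda h^2)=O(h)$. Hence

$$F/\phi=(I+\theta S)(I+\theta A^*)-\psi SA^*+O(h).$$

For large $\lambda$, Lemma 1 also shows that $I+\theta S$ and $I+\theta A^*$ have inverses of norm $O(1)$. Multiplying by these inverses on the left and on the right gives

$$I-\psi f(S)f(A^*)+O(h),\qquad f(\sigma)=\frac\sigma{1+\theta\sigma}.$$

Here $f(0)=0$ and $f'=1+O(h)$ on $[0,h]$, so $\|f(S)f(A^*)\|\le\gamma+O(h)$. The displayed matrix is thus within $(\alpha^2+\beta)\gamma+O(\sqrt h)<1$ of the identity. Consequently, all multipliers lie in the open unit disc. □

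The loss in Theorem 2 requires jitter on both sides of the controller. The loss in Theorem 3 requires skew on both sides.

*Theorem 4*: Let $K=0$.

(i) There is $\varepsilon_0>0$, depending only on the gains, such that the NCS is stable whenever $T\le\varepsilon_0/\sqrt\lambda$ and either $S_k$ or $A_k$ is independent of $k$.

(ii) If all $S_k$, or all $A_k$, are multiples of $I$, then the NCS is stable for $T\le1/(3\alpha)$.

*Proof:* (i) Put $\varepsilon=\sqrt\lambda\,T$, which bounds $h_k$, $\|S_k\|$ and $\|A_k^*\|$. Fix a $2\times2$ matrix $X>0$ with $\mathcal A^TX+X\mathcal A<0$, and let $\|x\|_X^2=\langle x,Xx\rangle$. Then $\|x+h\mathcal Ax\|_X\le(1-2ch)\|x\|_X$ for some $c>0$ and all small $h$.

If $A_k=A$, define

$$\hat e_k=e_k-\tfrac12(A^*)^2u_{k-1},\qquad\hat v_k=v_k-A^*u_{k-1},\qquad\hat x_k=(\hat e_k,\hat v_k).$$

This removes $\delta_k$ from (3b) and (3c). Write $u_{k-1}=-\alpha\hat v_k-\beta\hat e_k+\sqrt\varepsilon\,\eta_k$, and take $U_k=\max(\|\hat x_k\|_X,\|\eta_k\|)$. Then (3) gives

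$$\hat x_{k+1}=\hat x_k+h_k\mathcal A\hat x_k+O(\sqrt\varepsilon\,h_kU_k),\qquad\eta_{k+1}=O(\sqrt\varepsilon\,U_k).$$

If $S_k=S$, then (3a) gives $u_{k-1}=-y_k+O(\varepsilon\|x_k\|+\|\delta_k\|)$. From (3b), (3c) and the difference of two consecutive instances of (3a),

$$x_{k+1}=x_k+h_k\mathcal Ax_k+O(\varepsilon h_k\|x_k\|+\varepsilon\|\delta_k\|),\qquad\delta_{k+1}=O(h_k\|x_k\|+\varepsilon\|\delta_k\|).$$

Here take $U_k=\|x_k\|_X+\sqrt\varepsilon\,\|\delta_k\|$.

In both cases, for small $\varepsilon$, $U_k$ is equivalent to the norm of the state and satisfies $U_{k+1}\le(1-ch_k)U_k$.

(ii) If the $A_k$ are multiples of $I$, then (3) splits into $n$ single-joint systems. If the $S_k$ are, it splits in the variables $Me_k,Mv_k,Mu_k$. Theorem 1 applies to each of these systems with $\lambda=1$, and $\hat\alpha(1+4/\pi)<3\alpha$. □

We now turn to the method of [1]. It writes the NCS as $\dot x=f(x,x_{d_1},\dots,x_{d_{n^2}})$, with one channel for each sensor–actuator pair, and retains only the bounds $d_k\le2T$. Its Assumption 3 requires matrices $L_k$ (denoted $M_k$ there) that bound the effect of the $k$th delay on $f$ by $L_k|x-x_{d_k}|$, element-wise. Its LMIs contain the principal blocks

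$$\begin{bmatrix}X_{22}^{(k)}&-Y_2L_k\\-L_k^TY_2&R_k\end{bmatrix}\ge0,\qquad2T\sum_k\big(X_{22}^{(k)}+R_k\big)<2Y_2,\tag{12}$$

where $Y_2$ is positive diagonal.

*Theorem 5*:

(i) If the hypotheses of [1, Theorem 1] hold near the setpoint, in the coordinates $x=(e,\dot e)$, then $2\alpha T\rho(|M^{-1}||M|)<1$.

(ii) If $K=0$ and the lumped model is stable for all delays $d_{ij}\in[0,2T]$, then $T\le(1+o(1))/(4\alpha\lambda)$.

*Proof:* (i) Letting $x_{d_k}$ tend to the equilibrium along each coordinate shows that $L_k\ge|\partial f/\partial x_{d_k}|$ there. By (2), the principal submatrix of $D=2T\sum_kL_k$ belonging to the velocities is element-wise at least $2\alpha T|M^{-1}||M|$. It therefore suffices to prove $\rho(D)<1$.

Let $v$ be a Perron vector of $D$. Testing the first inequality of (12) with $(v,v)$ and the second with $v$ gives

$$v^TY_2v>v^TY_2Dv=\rho(D)\,v^TY_2v.$$

(ii) Take $P$ from (4). Set $d_{ij}=r$ if $P_{ii}=P_{jj}$, and $d_{ij}=0$ otherwise. Then (2) becomes

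$$\ddot e+y=G\,[y(t)-y(t-r)],\qquad G=P^*P+(I-P)^*(I-P).$$

The Rayleigh quotient at $\xi$ shows that the self-adjoint matrix $G$ has an eigenvalue $\theta\ge\lambda+(\sqrt\lambda-1)^2$. The characteristic function of this mode is

$$s^2+(\alpha s+\beta)\big[1-\theta(1-\exp(-sr))\big].$$

Fix $c>1$ and take $r=c/(\alpha\theta)$. As $\lambda\to\infty$, this function tends pointwise to $s^2+(\alpha s+\beta)(1-cs/\alpha)$, which is negative at some $s>0$. Its value at $s=0$ is $\beta>0$. For large $\lambda$ it therefore has a positive root, and the setpoint is unstable [13]. Hence $2T<c/(\alpha\theta)$, and $c$ may be arbitrarily close to one. □

*Remark 2*: For $K=0$ and large $\lambda$, lumping the delays loses a factor of at least $7.7$ under jitter. Under a fixed schedule it loses a factor of order at least $\sqrt\lambda$. No choice of Lyapunov–Krasovskii functional can recover these losses.

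*Remark 3*: The condition of [1] can lose an unbounded factor even when $\lambda$ is bounded. Let $n$ be a power of two, and let $H$ be the symmetric orthogonal Hadamard matrix with entries $\pm n^{-1/2}$. Take $N=0$ and $M=2I+H$ in (1). The eigenvalues of $M$ are $1$ and $3$, so $\lambda\le3$, and Theorem 1 allows $T=1/(6\alpha)$. However, $M^{-1}=(2I-H)/3$, so every entry of $|M^{-1}||M|$ is at least $1/3$. Theorem 5(i) then restricts the condition of [1] to $T<3/(2\alpha n)$.

## IV. CASE STUDY

Consider the two-link arm of [1], with $\alpha=2.55$ and $\beta=3.16$. We read the centrifugal term of $N_2$ in [1, (17)] as quadratic in $\dot q_1$, as in the standard model. Assumption 1 then holds, and $\hat\alpha<2.625$.

Let $b_1=(1,0)^T$, $b_2=(0,1)^T$ and $b=b_1+b_2$. At a setpoint $(q_1,q_2)$, with $c=\cos q_2$, the parameters of [1] give

$$M=\begin{bmatrix}0.703+0.32c&0.128+0.16c\\0.128+0.16c&0.128\end{bmatrix},$$

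$$K=-11.27\sin(q_1)\,b_1b_1^T-3.136\sin(q_1+q_2)\,bb^T.$$

*Stability at 16 ms.* We have $\det M=0.0736-0.0256c^2\ge0.048$, so $\lambda\le2.728$. Put $m(a)=(a^TM^{-1}a)^{1/2}$, so that $\|M^{-1}a\tilde a^T\|=m(a)m(\tilde a)$. For $a=b_1,b,b_2$, the values of $m(a)^2\det M$ are $0.128$, $0.575$ and $0.703+0.32c$. Thus

$$m(b_1)\le1.633,\qquad m(b)\le3.462,\qquad m(b_2)\le4.617.$$

If the first term of $K$ contributes to $PKQ$, then $Pb$ and $Qb$ belong to $\{b_1,b\}$. Therefore

$$\mu_1\le\max\big(11.27\cdot1.633^2+3.136\cdot3.462^2,\ \ 3.136\cdot4.617^2\big)<67.7.$$

The matrix $K-PKQ$ either has the form $P'KQ'$ or equals $K$ with one entry deleted. Deleting one entry of $bb^T$ gives $bb^T-b_1b_1^T$, $b_1b^T+b_2b_1^T$, $b_1b_1^T+b_2b^T$, or the transpose of the last. The triangle inequality gives its largest bound in the last two cases, so

$$\mu_2\le11.27\cdot1.633^2+3.136\,(1.633^2+4.617\cdot3.462)<88.6.$$

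The bracket in (5) is then less than $62.1$. Hence the arm is stable for $T=16$ ms, at every setpoint and under every schedule.

*Instability at 30 ms.* Take $q_d=(-\pi/2,0)$ and the fixed schedule $h=T=0.03$, $S=A=0$. The matrix $M^{-1}K$ has trace $67.62$ and determinant $736.3067$, so it has the eigenvalue $\kappa\approx53.9795$. The corresponding mode obeys

$$\ddot e=\kappa e-\alpha\dot e(t_{k-1})-(\beta+\kappa)e(t_{k-1}),\qquad t_k\le t<t_{k+1}.$$

Its multipliers $z_1,z_2,z_3$ are the roots of $z(z^2-2\chi z+1)+g_1(z-1)+g_2(z+1)$, where

$$\chi=\cosh(\sqrt\kappa T)\approx1.024389,\qquad g_1=\frac{\alpha\sinh(\sqrt\kappa T)}{\sqrt\kappa}\approx0.077121,$$

$$g_2=(1+\beta/\kappa)(\chi-1)\approx0.025817.$$

If all roots of a real cubic lie in the closed unit disc, then $\prod_{i<j}(1-z_iz_j)\ge0$. Here Vieta's formulas give

$$\prod_{i<j}(1-z_iz_j)=2\chi(g_1-g_2)-(g_1+g_2)-(g_1-g_2)^2<-4\times10^{-4}.$$

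The setpoint is therefore unstable.

TABLE I.
COMPARISON OF BOUNDS ON THE CONTROL CYCLE

| Method | Bound on $T$ |
|---|---|
| Method of [3], as reported in [1] | 0.033 ms |
| Method of [2], as reported in [1] | 0.15 ms |
| Method of [1] | 0.7915 ms |
| Theorem 1, every setpoint | 16 ms |
| Unstable example at $q_d=(-\pi/2,0)$ | 30 ms |

For local stability at all setpoints, the figure of [1] can thus be improved by a factor of 20, but not by a factor of 38. We do not estimate the region of attraction. The figure of [1] is not a global guarantee either: the torque is quadratic in the velocities, so constant matrices $L_k$ cannot be valid on the whole state space.

*Longer arms.* Large values of $\lambda$ occur for ordinary chains. Take $n$ unit links with unit masses at their tips, stretched horizontally, so that $K=0$. Let $Z$ be the lower shift matrix. The tip velocities are $(I-Z)^{-2}\dot q$, so $\|x\|$ is the Euclidean norm of $(I-Z)^{-2}x$.

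Let $P$ select the odd joints, and put $\Sigma=2P-I$. Since $\Sigma Z\Sigma=-Z$, the norm $\|\Sigma\|$ equals the Euclidean operator norm of

$$(I-Z)^{-2}(I+Z)^2=I+4\sum_{k\ge1}kZ^k.$$

Testing with the all-ones vector gives $\|\Sigma\|\ge1+\frac23(n^2-1)$. The Euclidean norms of $I-Z$ and its inverse are at most $2$ and $n$. Hence

$$(n^2-1)/3\le\sqrt\lambda\le4n^2.$$

By Theorems 2 and 3, $T_{\rm jit}$ is of order $n^{-4}$ and $T_{\rm fix}$ is of order $n^{-2}$. With the gains above, a seven-link chain is destabilized by a jittering schedule with a 3.1 ms cycle. If its sensors are sampled simultaneously, Theorem 4 guarantees stability with a 130 ms cycle.

## V. CONCLUSION

We obtained two-sided bounds on the control cycle for local stability of a networked computed torque arm with $\alpha^2\ge2\beta>0$. At zero gravity stiffness, the limit is of order $1/\lambda$ under jitter and $1/\sqrt\lambda$ under fixed schedules. The second asymptotic constant is exact, and a gap of about 3% remains in the first. The lumped delay model attains neither limit. For the two-link arm with gravity, the best bound valid at all setpoints lies between 16 ms and 30 ms.
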